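# Speed limits for dissipative pattern retrieval with pattern-independent unitaries in pairwise and dense Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump operators with a common dark state can be multiplied by unitaries without disturbing that state. Fiorelli et al. proposed this freedom as a way to accelerate a Hopfield memory. We bound the gain for all unitaries that are independent of the stored random patterns, including nonlocal and time-dependent ones. Consider $N$ spins, a fixed number of patterns and a cue of overlap $\epsilon$. For the pairwise network at inverse temperature $\beta>1$, with $N\to\infty$ followed by $\epsilon\to0$, the best speedup over Glauber dynamics lies between $2$ and $2\beta/(\beta-1)$. It therefore tends to two at low temperature, a value attained by classical feedback. For $k$-body networks with $k\ge3$ and $N^{-\gamma}\le\epsilon\ll1$, $\gamma<1/2$, the optimal retrieval time is $\Theta(\epsilon^{-(k-2)})$. With Glauber jump operators it is $\Theta(\epsilon^{-2(k-2)})$, even under quantum control. The dark-state operators thus give a quadratic speedup, and no larger one. Our protocols use collective unitaries and polynomially many auxiliary spins.

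---

*Introduction —* Whether quantum effects can make an associative memory faster is a basic question about quantum neural networks. In the Hopfield model [1] and its dense generalizations [2], retrieval is a relaxation process, so open quantum systems are a natural setting for it. Fiorelli, Rotondo, Marcuzzi, Garrahan and Lesanovsky [3] considered jump operators $L_j$ whose dark state encodes the thermal distribution, and used the freedom $L_j\to u_jL_j$ to change the dynamics. With single-spin rotations and an approximate closure of the equations of motion, they found faster retrieval. Their stability analysis placed the whole gain in the transient, and left open how large it can be.

Other work on open quantum Hopfield networks adds a Hamiltonian to Glauber jump operators. It concerns phase diagrams [4,5], the validity of mean-field theory [6] and storage capacity [7]. Speed limits for the preparation of dark states by feedback [8,9] constrain the late-time relaxation. We know of no earlier bound on the retrieval time that is uniform over the $u_j$.

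In this work we prove such bounds and construct protocols that match their scaling. In the pairwise network, the time remains logarithmic in the inverse cue strength, and we find the optimal prefactor in the low-temperature limit. In dense networks, the operators of Ref. [3] are quadratically faster than Glauber operators when both are controlled optimally.

The lower bounds build on the quantum adversary method [10], which extends to Lindbladian oracles [11], and on counting excitations in a purified oracle [12]. To obtain the prefactor we give these excitations weights that follow the record of quantum jumps. The protocols use error-corrected sensing [13,14], detected-jump codes [15] and dissipative computation [16]. Related classical scalings occur for matrix–vector queries [17] and online gradient descent [18].

*Dark-state dynamics and blind protocols —* The network stores $p$ independent, uniformly random patterns $\xi^\mu\in\{\pm1\}^N$ in the energy

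$$
E(z)=-\frac Nk\sum_{\mu=1}^p m_\mu^k,\qquad m_\mu=\frac1N\sum_i\xi_i^\mu z_i .
$$

We identify $z_i$ with $\sigma_i^z$. A superscript $(j)$ on an overlap means that site $j$ is left out of the sum. The local field on spin $j$ is

$$
h_j=\sum_\mu\xi_j^\mu\, g(m_\mu^{(j)}),\qquad g(y)=\frac N{2k}\Big[\big(y+\tfrac1N\big)^k-\big(y-\tfrac1N\big)^k\Big].
$$

For $k=2$ one has $g(y)=y$. The *dark-state operators* of Ref. [3] are

$$
L_j=|{\uparrow}\rangle_j\langle e_j|,\qquad |e_j\rangle=\cos\chi_j|{\uparrow}\rangle-\sin\chi_j|{\downarrow}\rangle,\qquad \chi_j=\arctan e^{\beta h_j}. \tag{1}
$$

They annihilate $\sum_ze^{-\beta E(z)/2}|z\rangle$. We compare them with the *Glauber operators*

$$
G_j^+=\tfrac1{\sqrt2}\sin\chi_j\,\sigma_j^+,\qquad G_j^-=\tfrac1{\sqrt2}\cos\chi_j\,\sigma_j^- , \tag{2}
$$

normalized to reproduce the classical reference dynamics of Ref. [3].

The target is $\xi=\xi^1$, and we write $m=m_1$. The cue $\zeta$ agrees with $\xi$ at each site independently with probability $(1+\epsilon)/2$. We set $\bar\epsilon=\max(\epsilon,N^{-1/2})$.

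A *blind protocol* acts on the network and on any finite auxiliary system. It specifies an initial state, unitaries $u_j(t)$ multiplying the jump operators from the left, and any additional Hamiltonian and Lindblad terms. These choices may depend on the cue and on the model parameters, but not on the patterns or the local fields. Some such restriction is necessary, since a unitary that depends on $\xi$ could write $\xi$ into the spins. The rotations of the cue and of the jump operators in Ref. [3] are blind. For the operators (2), the class includes transverse fields of the kind used in Refs. [4,5].

Our constructions lie in a smaller class. We call a blind protocol *autonomous* if:

- the auxiliary system consists of $\mathrm{poly}(N)$ free spins, each with a jump operator $u_jL_j$ at $h_j=0$;
- all unitaries are time independent;
- there are no additional terms.

With the operators (1), this is the construction of Ref. [3] for an energy that ignores some of the spins.

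Fix $m_0\in(0,1)$. A protocol *retrieves at time $t$* if measuring the spins at that time gives $|m|\ge m_0$ with probability at least $1/2$. Probabilities and expectations $\langle\cdot\rangle_t$ include the average over the patterns and the cue. Unless stated otherwise, $C$ denotes positive constants depending only on $k$ and $\beta$.

*The pattern as a quantum register —* Condition on the cue and on $\xi^2,\dots,\xi^p$. We introduce $N$ fictitious qubits in the product state $\sum_\xi\sqrt{\Pr(\xi|\zeta)}\,|\xi\rangle$, and regard each $\xi_i$ as a diagonal operator on this register. Tracing out the register gives the physical dynamics averaged over $\xi$. Let $X_i$ flip $\xi_i$, and put

$$
n_i=\frac{1-X_i}2,\qquad D=\sum_in_i,\qquad \langle n_i\rangle_0=\frac{1-\sqrt{1-\epsilon^2}}2\le\frac{\epsilon^2}2 . \tag{3}
$$

A macroscopic overlap turns out to require $D$ of order $N$.

An operator $A$ on the register commutes with everything that a blind protocol can choose. Hence $\frac d{dt}\langle A\rangle=\sum_j\langle\mathcal D_jA\rangle$, where $\mathcal D_jA=L_j^\dagger AL_j-\frac12\{P_j,A\}$ and $P_j=L_j^\dagger L_j$. The unitaries have dropped out. In the basis $|\xi\rangle$,

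$$
(\mathcal D_jA)_{\xi\xi'}=A_{\xi\xi'}K_j,\qquad K_j=\frac i2\sin(\chi_j-\chi_j')\,\sigma_j^y-\frac12|e_j-e_j'\rangle\langle e_j-e_j'| , \tag{4}
$$

where primed quantities are evaluated at $\xi'$. The first term is linear in the difference of the fields and the second is quadratic. Glauber operators produce only a quadratic term. This is the origin of the quadratic speedup below.

*The Hopfield neural network —* Take $k=2$ and $\beta>1$, and let $m_\beta>0$ solve $m=\tanh\beta m$. For fixed $p$ and $N\to\infty$, the reference dynamics obeys $\dot m=\frac12(\tanh\beta m-m)$. It reaches $m_0<m_\beta$ at time

$$
t_{\rm c}=\frac2{\beta-1}\ln\frac1\epsilon+O(1).
$$

**Theorem 1.** *Let $k=2$ and $\beta>0$, and use the dark-state operators.*

*(a) For all $N$, $p$ and $\epsilon\in[0,1]$, every blind protocol satisfies $\langle m^2\rangle_t\le C\bar\epsilon^{\,2}e^{Ct}$.*

*(b) For fixed $p$, uniformly over blind protocols and over $t$ in bounded intervals,*

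$$
\langle m^2\rangle_t\le2\epsilon^2e^{2\beta t}+O(N^{-1/2}).
$$

*(c) Fix $p$, $\beta>1$ and $m_0<m_\beta$. In the limit $N\to\infty$ followed by $\epsilon\to0$, an autonomous protocol retrieves at time $\lambda^{-1}\ln(1/\epsilon)+O(1)$, where $\lambda=\max\{\beta-1,\ \beta/(4e)\}$.*

Part (a) gives a logarithmic lower bound on the retrieval time at every storage load, including the spin-glass regime. Part (b) gives $t\ge\beta^{-1}\ln(m_0/2\epsilon)$ as $N\to\infty$. Let $S$ be the ratio of $t_{\rm c}$ to the best blind retrieval time. In the limit of part (c), every limit point of $S$ obeys

$$
\max\Big\{2,\ \frac{\beta}{2e(\beta-1)}\Big\}\le S\le\frac{2\beta}{\beta-1}. \tag{5}
$$

The two sides differ by at most a factor $4e$ for all $\beta>1$, and they coincide as $\beta\to\infty$. At the temperature $\beta^{-1}=0.8$ studied in Ref. [3], $2\le S\le10$. The factor two is reached by a controller that stores only classical bits and keeps resetting the spins to a classical configuration.

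The Ising ferromagnet of Ref. [3] escapes this bound because its pattern, all spins up, is known in advance. A uniform rotation can push towards it.

*Dense networks —* For $k\ge3$ the reference equation is $\dot m=\frac12[\tanh(\beta m^{k-1})-m]$, so a weak cue decays. Retrieval becomes possible if the weak local fields are integrated over time.

**Theorem 2.** *Fix $k\ge3$, $\beta>0$ and $m_0\in(0,1)$.*

*(a) For all $N$, $p$ and $\epsilon$ with $\bar\epsilon\le m_0/40$, a blind protocol that retrieves at time $t$ has*

$$
t\ge C^{-1}\bar\epsilon^{\,-(k-2)}\ \ \text{with the operators (1)},\qquad t\ge C^{-1}\bar\epsilon^{\,-2(k-2)}\ \ \text{with the operators (2)}.
$$

*(b) Fix $p$ and $0<\gamma<1/2$, and let $\epsilon\to0$ with $\epsilon\ge N^{-\gamma}$. Autonomous protocols retrieve at time $O(\epsilon^{-(k-2)})$ with the operators (1), and at time $O(\epsilon^{-2(k-2)})$ with the operators (2). They succeed with probability tending to one.*

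The optimal quantum protocol attaches a memory qubit to each spin. A jump rotates that qubit by an angle close to $\beta h_j$, while the jump rate is independent of $h_j$. The signal therefore accumulates as a phase proportional to $t$. Counting Glauber flips gives a signal-to-noise ratio proportional to $\sqrt t$. Part (a) shows that neither entanglement nor collective feedback improves on the resulting retrieval times by more than a constant factor.

*Conclusions —* For a fixed number of patterns and weak cues, blind unitaries give a bounded speedup in the pairwise Hopfield network at each $\beta>1$. In dense networks the coherence of the jump operators gives a quadratic advantage.

The resource throughout is time at a fixed dissipation rate per spin. We do not count the operations inside the $u_j$, and we do not claim that single-spin rotations attain the bounds. The exact value of $S$ at finite $\beta$ remains open, as does the optimal time for unitaries of bounded range.

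---

# Supplemental material

## I. Derivation of Eq. (4) and basic estimates

Since $L_j^\dagger L_j'=|e_j\rangle\langle e_j'|$, we have

$$
K_j=|e_j\rangle\langle e_j'|-\tfrac12|e_j\rangle\langle e_j|-\tfrac12|e_j'\rangle\langle e_j'| .
$$

Its anti-Hermitian and Hermitian parts are the two terms in Eq. (4).

Write $\beta h_j=b_j+x_j$. Here $x_j=\beta\xi_jg(m^{(j)})$, and $b_j$ comes from the other patterns. The function $\arctan e^x$ has derivative $\frac12\operatorname{sech}x$ and a bounded second derivative. Thus, for fixed values of the spins other than $j$,

$$
K_j=\frac i4(x_j-x_j')B_j+R_j,\qquad \|R_j\|\le C|x_j-x_j'|\,(|x_j|+|x_j'|), \tag{S1}
$$

with $B_j=\operatorname{sech}(b_j)\,\sigma_j^y$. The constant does not depend on $b_j$, and hence not on $p$.

For the operators (2), $K_j$ is diagonal with entries $-\frac14(\cos\chi_j-\cos\chi_j')^2$ and $-\frac14(\sin\chi_j-\sin\chi_j')^2$. So (S1) holds for them with $B_j=0$.

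Let $d_i=\xi_in_i$ be the lowering operator of register qubit $i$. Then

$$
n_i=d_i^\dagger d_i,\qquad \xi_i=d_i+d_i^\dagger,\qquad \tilde\xi_i:=-i\xi_iX_i=i(d_i-d_i^\dagger).
$$

Put $\Lambda=\sqrt{(D+1)/N}$. We say that an operator has *order $\kappa$* if it changes $D$ by at most $C$ and has norm at most $C[(\ell+1)/N]^{\kappa/2}$ on each eigenspace $D=\ell$.

**Lemma.** *(i) Orders add under products and are preserved by adjoints.*

*(ii) If $A$ has order $\kappa$, then $\|A\psi\|\le C\|\Lambda^\kappa\psi\|$ and $|\langle A\rangle|\le C\langle\Lambda^\kappa\rangle$.*

*(iii) Suppose that the $A_j$ have order $\kappa$ uniformly in $j$, and that $A_j$ acts trivially on register qubit $j$. Then $N^{-1}\sum_j\xi_jA_j$ and $N^{-1}\sum_j\tilde\xi_jA_j$ have order $\kappa+1$.*

*Proof.* Split $A$ into boundedly many pieces, each shifting $D$ by a fixed amount. Each piece maps distinct eigenspaces to orthogonal ones and changes $\Lambda$ by a bounded factor. This gives (i) and (ii).

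For a unit vector with $D=\ell$, Cauchy–Schwarz gives $\sum_j\|d_j\psi\|\le\sqrt{N\ell}$. So $N^{-1}\sum_jA_jd_j$ has order $\kappa+1$. Applying this to $A_j^\dagger$ and taking the adjoint handles $d_j^\dagger$, which proves (iii). ∎

In particular $m$, $m^{(j)}$ and the scalar $1/N$ have order 1. The function $g(y)$ is a homogeneous polynomial of degree $k-1$ in $y$ and $1/N$, so $g(m^{(j)})$ has order $k-1$.

We also need one explicit constant. Write $m=J+J^\dagger$ with $J=N^{-1}\sum_i\sigma_i^zd_i$. Then $J^\dagger J\le D/N$ and $\|[J,J^\dagger]\|\le1/N$, so

$$
\|m\psi\|\le2\|\Lambda\psi\| . \tag{S2}
$$

## II. Speed limit for the pairwise network

### A. Any number of patterns: proof of Theorem 1(a)

For $j\ne i$, flipping $\xi_i$ gives $x_j-x_j'=2\beta\xi_j\xi_iz_i/N$. Expanding Eq. (4) in this difference, with error $O(N^{-2})$ for each $j$, we find

$$
\sum_{j\ne i}\mathcal D_jn_i=\frac\beta4\,v\,\sigma_i^z\tilde\xi_i+O(N^{-1}),\qquad v=\frac1N\sum_j\xi_j\operatorname{sech}(\beta h_j)\,\sigma_j^y . \tag{S3}
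$$

The error is in operator norm. The operator $v$ is Hermitian. Since $|\operatorname{sech}(b+x)-\operatorname{sech}b|\le|x|$, the Lemma gives

$$
\|v\psi\|\le\Big\|\frac1N\sum_j\xi_jB_j\psi\Big\|+\frac1N\sum_j\|x_j\psi\|\le C\|\Lambda\psi\| .
$$

Also, $N^{-1}\sum_i\sigma_i^z\tilde\xi_i$ has order 1. The sum of (S3) over $i$ therefore has expectation at most $CN\langle\Lambda^2\rangle=C\langle D+1\rangle$.

For $j=i$ we have $x_i'=-x_i$, and (S1) gives

$$
\mathcal D_in_i\le\frac\beta4m^{(i)}B_i\tilde\xi_i+C(m^{(i)})^2 .
$$

The average of the right-hand side over $i$ has order 2. Altogether, $\frac d{dt}\langle D+1\rangle\le C\langle D+1\rangle$. Equations (3) and (S2) now prove the claim. ∎

### B. Fixed number of patterns: proof of Theorem 1(b)

The operator $D$ alone is too crude here. A jump can give a single site a large share of $D$, although one site contributes little to the overlap. We therefore discount the sites that have just jumped.

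*Weights.* Resolve the dynamics according to the record of the jumps of the $N$ network spins. Attach to the record numbers $r_i>0$, initially equal to 1, that evolve by

$$
\dot r_i=\frac\beta2(1-r_i)\ \ \text{between jumps},\qquad r_i\to\frac{r_i+\beta\delta_{ij}}{1+\beta/N}\ \ \text{at a jump of spin }j .
$$

Their average over $i$ stays equal to 1. Define

$$
w_i=\frac1{r_i},\qquad \Phi=\frac4N\sum_iw_in_i .
$$

After $\mathcal N$ jumps, $w_i\le W:=(1+\beta/N)^{\mathcal N}$. The total jump rate is at most $N$, so $\langle W^2\rangle_t\le e^{(2\beta+\beta^2)t}$.

*Negligible terms.* Let $m_\perp=p/N+\sum_{\mu\ge2}|m_\mu|$, so that $|b_j|\le\beta m_\perp$. The cue is independent of $\xi^\mu$ for $\mu\ge2$. Section II A applies to each of these patterns with $\epsilon=0$ and gives $\langle m_\perp^2\rangle_t=O(1/N)$.

We write $A\lesssim A'$ if $\langle\psi|A-A'|\psi\rangle\le CW\|m_\perp\psi\|$ for all unit vectors $\psi$. This absorbs all terms of norm $O(W/N)$. By Cauchy–Schwarz, the discarded terms contribute $O(N^{-1/2})$ to $\langle\cdot\rangle_t$, uniformly over protocols and bounded times.

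*The potential controls the overlap.* Put $m_y=N^{-1}\sum_i\xi_i\sigma_i^y$, $Q=m^2+m_y^2$ and $A_i=\sigma_i^zm^{(i)}+\sigma_i^ym_y^{(i)}$. Then

$$
Q=\frac1N\sum_i\xi_iA_i+\frac2N,\qquad A_i^2=Q+O(N^{-1}).
$$

The second relation holds because $\sigma_i^z$ and $\sigma_i^y$ anticommute and $\|[m^{(i)},m_y^{(i)}]\|\le2/N$. Completing a square gives

$$
\xi_iA_i=d_i^\dagger A_i+A_id_i\le2w_in_i+\tfrac12r_iA_i^2 .
$$

Averaging over $i$ yields $Q\le\frac12\Phi+\frac12Q+O(N^{-1})$, that is,

$$
m^2+m_y^2\le\Phi+O(N^{-1}). \tag{S4}
$$

*Evolution of the potential.* Between jumps, $\dot w_i=\frac\beta2(w_i-w_i^2)$. A jump of spin $j$ replaces $\Phi$ by $(1+\beta/N)\Phi_j$, where $\Phi_j\le\Phi$ has $1/(r_j+\beta)$ in place of $w_j$. The unitaries again drop out. Hence $\frac d{dt}\langle\Phi\rangle\le\langle F\rangle$, where

$$
F=\frac\beta2\Phi+\frac\beta N\sum_jL_j^\dagger\Phi L_j+\frac4N\sum_iI_i , \tag{S5}
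$$

$$
I_i=-\frac\beta2w_i^2n_i+\frac{L_i^\dagger n_iL_i}{r_i+\beta}-\frac{w_i}2\{P_i,n_i\}+w_i\sum_{j\ne i}\mathcal D_jn_i .
$$

Insert (S3) in the last term. Setting all $b_j$ to zero changes $L_j\psi$, $P_j\psi$ and $v\psi$ by at most $C\|m_\perp\psi\|$. We may therefore set $b_j=0$ from here on.

Let $|\pm\rangle$ be the eigenstates of $\sigma^x$, and let $\Pi_i^\pm$ be their projectors on spin $i$. Then

$$
|e_i\rangle=c_i|-\rangle-\xi_is_i|+\rangle,\qquad P_i=c_i^2\Pi_i^-+s_i^2\Pi_i^+-c_is_i\,\xi_i\sigma_i^z ,
$$

where

$$
c_i^2+s_i^2=1,\qquad \frac{s_i}{c_i}=\tanh\frac{\beta m^{(i)}}2,\qquad 2c_is_i=\tanh\beta m^{(i)} . \tag{S6}
$$

*The terms $I_i$.* We have $\|n_iL_i\psi\|\le\|c_i\Pi_i^-n_i\psi\|+\|s_i\Pi_i^+\psi\|$. The inequality $(x+y)^2/(r+\beta)\le x^2/r+y^2/\beta$ then gives

$$
\frac{L_i^\dagger n_iL_i}{r_i+\beta}\le w_ic_i^2\Pi_i^-n_i+\frac{s_i^2}\beta\Pi_i^+ .
$$

Using $\{\xi_i,n_i\}=\xi_i$, we obtain

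$$
\frac{L_i^\dagger n_iL_i}{r_i+\beta}-\frac{w_i}2\{P_i,n_i\}\le\frac{s_i^2}\beta\Pi_i^++\frac{w_i}4\tanh(\beta m^{(i)})\,\sigma_i^z\xi_i .
$$

Define $Z=\beta^{-1}\tanh(\beta m)-i\operatorname{sech}(\beta m)\,m_y$. It commutes with $\sigma_i^z$, $d_i$ and $d_i^\dagger$ up to $O(1/N)$, and $Z^\dagger Z\le m^2+m_y^2+O(1/N)$. Combining the last display with (S3), and then completing a square,

$$
\begin{aligned}
I_i&\lesssim\frac{s_i^2}\beta\Pi_i^+-\frac\beta2w_i^2d_i^\dagger d_i+\frac{\beta w_i}4\big(Z^\dagger\sigma_i^zd_i+d_i^\dagger\sigma_i^zZ\big)\\
&\le\frac{s_i^2}\beta\Pi_i^++\frac\beta8Z^\dagger Z .
\end{aligned}
$$

By (S4),

$$
\frac4N\sum_iI_i\lesssim\frac\beta2\Phi+\frac4{\beta N}\sum_is_i^2\Pi_i^+ . \tag{S7}
$$

*The middle term of (S5).* We have $\|[L_j,n_i]\|=O(1/N)$ for $i\ne j$, so $\|[L_j,\Phi]\|=O(W/N)$. Thus $L_j^\dagger\Phi L_j=\Phi-\frac12\{1-P_j,\Phi\}+O(W/N)$. Moreover,

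$$
\frac1N\sum_j(1-P_j)=\frac1N\sum_j\big[(s_j\Pi_j^-)^2+(c_j\Pi_j^+)^2\big]+f(m)^2+O(N^{-1}),
$$

where $f(m)=\sqrt{\frac12m\tanh\beta m}$ is Lipschitz.

Each operator $A$ that is squared here is Hermitian and commutes with $\Phi$ up to $O(W/N)$. So $\frac12\{A^2,\Phi\}=A\Phi A+O(W/N)$, and $A\Phi A\ge0$. We keep only the terms $A=c_j\Pi_j^+$. For these, (S4) and (S6) give

$$
A\Phi A\gtrsim c_j^2(m^{(j)})^2\Pi_j^+\ge\frac4{\beta^2}s_j^2\Pi_j^+ .
$$

Consequently,

$$
\frac\beta N\sum_jL_j^\dagger\Phi L_j\lesssim\beta\Phi-\frac4{\beta N}\sum_js_j^2\Pi_j^+ . \tag{S8}
$$

The last terms of (S7) and (S8) cancel, leaving $F\lesssim2\beta\Phi$. Since $\langle\Phi\rangle_0\le2\epsilon^2$, Grönwall's inequality and (S4) prove the claim. ∎

## III. Speed limits for dense networks

We prove Theorem 2(a). Set

$$
M=4\bar\epsilon,\qquad \eta=\frac1{NM^2}\le\frac1{16},\qquad q=1-2\eta,\qquad \Gamma=q^D=\prod_i(1-\eta+\eta X_i).
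$$

The entries $\Gamma_{\xi\xi'}$ are nonnegative. For $A$ of order $\kappa$, the Lemma gives

$$
\|A\Gamma\|\le C\sup_{\ell\ge0}\Big(\frac{\ell+1}N\Big)^{\kappa/2}q^\ell\le CM^\kappa . \tag{S9}
$$

We bound $\|\sum_j\mathcal D_j\Gamma\|$ by treating the two terms of (S1) separately.

### A. The linear term

This term contributes $i[V,\Gamma]$, with $V=\frac14\sum_jx_jB_j$. By the Lemma, $V/N$ has order $k$. The piece $V_l$ that shifts $D$ by $l$ satisfies $[V_l,\Gamma]=(1-q^l)V_l\Gamma$, and $|1-q^l|\le C\eta$ for $|l|\le k$. Hence

$$
\|[V,\Gamma]\|\le C\eta NM^k=CM^{k-2}. \tag{S10}
$$

For Glauber operators this term is absent.

### B. The remainder

Fix $j$. The remainder is block diagonal in the spins other than $j$, so fix their values as well. Its norm is then at most the norm of the scalar matrix with entries $\Gamma_{\xi\xi'}\|R_j\|$.

Let $y=m^{(j)}$ and $\omega=(y^2+N^{-2})^{1/2}$, so that $\omega^2$ has order 2. We have $|g(y)|\le C\omega^{k-1}$ and $|g(y)-g(y')|\le C|y-y'|(\omega+\omega')^{k-2}$. Also,

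$$
|y-y'|(\omega+\omega')\le\eta^{-1}(y-y')^2+\eta(\omega+\omega')^2 .
$$

Equation (S1) therefore implies

$$
\|R_j\|\le C\big(\mathbf 1_{\xi_j\ne\xi_j'}+\eta\big)\big(\omega^{2k-2}+\omega'^{\,2k-2}\big)+\frac C\eta(y-y')^2\big(\omega^{2k-4}+\omega'^{\,2k-4}\big).
$$

So the scalar matrix is bounded entrywise by $C(Y+Y^{\mathsf T})$, where

$$
Y=\eta\,\omega^{2k-2}\,\Gamma\,(1+q^{-n_j}X_j)+\eta^{-1}\omega^{2k-4}\,[y,[y,\Gamma]] .
$$

Since all entries are nonnegative, its norm is at most $2C\|Y\|$.

Write $y=J+J^\dagger$ as in Section I, now omitting site $j$. From $\Gamma J=q^{-1}J\Gamma$ and $\Gamma J^\dagger=qJ^\dagger\Gamma$ we get

$$
[y,[y,\Gamma]]=\Big\{\big[(1-q^{-1})J+(1-q)J^\dagger\big]^2+(q^{-1}-q)[J,J^\dagger]\Big\}\Gamma .
$$

The first term in braces is $\eta^2$ times an operator of order 2. The second is $\eta/N=\eta^2M^2$ times an operator of order 0. By (S9), $\|Y\|\le C\eta M^{2k-2}$. Summing over $j$, the total remainder has norm at most

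$$
CN\eta M^{2k-2}=CM^{2k-4}. \tag{S11}
$$

### C. The retrieval time

Equations (S10) and (S11) bound $|\frac d{dt}\langle\Gamma\rangle|$ by $CM^{k-2}$ for the operators (1), and by $CM^{2k-4}$ for the operators (2). Initially, $\langle\Gamma\rangle_0\ge1-2\eta\langle D\rangle_0\ge15/16$. For a suitable constant in Theorem 2(a), we thus have $\langle\Gamma\rangle_t\ge7/8$ at all times below the stated bounds.

Let $\Pi$ project onto $D\le1/\eta$, and let $\psi$ purify the state at such a time. Then

$$
\|(1-\Pi)\psi\|^2\le\frac{1/8}{1-e^{-2}}<0.16 .
$$

By (S2), $\|m\Pi\psi\|\le3M\le0.3\,m_0$. Therefore $\Pr(|m|\ge m_0)<(0.3+0.4)^2<1/2$. This holds for every cue and every choice of the other patterns, and so also on average. ∎

## IV. Construction of the protocols

### A. A controller made of free spins

A free spin has $L_j=|{\uparrow}\rangle\langle-|$. Following Ref. [15], we encode a qubit in four free spins, with code words

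$$
\frac{|{+}{+}{-}{-}\rangle+|{-}{-}{+}{+}\rangle}{\sqrt2},\qquad \frac{|{+}{-}{+}{-}\rangle+|{-}{+}{-}{+}\rangle}{\sqrt2}.
$$

On this code $\sum_jP_j=2$, and each $\sqrt2L_j$ is an isometry. Choose $u_j$ to undo this isometry and then apply a fixed unitary $U$ to the encoded qubits and the network. With $R$ blocks, we obtain $R$ noiseless qubits and a Poisson clock of rate $2R$ whose ticks apply $U$.

Let $U$ advance a counter and, after every $2R\delta$ ticks, execute the next step of a program. We first choose an integer $1/\delta$. We then take $R$ to be a multiple of it that is large enough for the program. The intervals between steps are independent, with mean $\delta$ and variance at most $\delta^2$. Blank qubits allow the steps to measure, toss coins and discard systems. The unitaries of the network spins may be controlled by the counter. The resulting protocol is autonomous.

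In our programs each step discards the network spins and prepares them afresh. Let $\mathcal E$ be this preparation and $\mathcal L$ the generator of the network jumps, which has diamond norm at most $2N$. From one step to the next, the data in the controller undergo the channel

$$
1+\delta\mathcal K+O(N^2\delta^2),\qquad \mathcal K=\operatorname{tr}_{\rm network}\mathcal L\,\mathcal E .
$$

So $T/\delta$ steps implement $e^{T\mathcal K}$ with error $O(TN^2\delta)$.

For a program of total duration $T\le\mathrm{poly}(N)$, take $1/\delta=\lceil N^5(1+T)\rceil$. The last step writes the answer into the network. By Chebyshev's inequality it occurs within $N^{-2}$ of $T$, except with probability $O(1/N)$. At time $T+N^{-2}$ the network thus holds the output of the ideal program, up to an error $O(1/N)$. It remains to analyze ideal programs.

### B. Reading the local fields

Split the network into two halves, called sources and sensors. Each step prepares the sources in a given classical configuration and each sensor in $(|{\uparrow}\rangle+i|{\downarrow}\rangle)/\sqrt2$. Sensor $j$ has a memory qubit with Pauli operators $\mathsf X_j,\mathsf Y_j,\mathsf Z_j$, initially with $\mathsf X_j=1$.

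Apply a controlled-$Z$ gate between each sensor and its memory just after each preparation, and again just before each discarding. Take $u_j=e^{i\pi\mathsf Z_j/4}$ on sensors and $u_j=1$ on sources. The two layers of gates conjugate the generator, and the jump operator of sensor $j$ becomes

$$
e^{i\pi\mathsf Z_j/4}\,|{\uparrow}\rangle\big(\cos\chi_j\langle{\uparrow}|-\mathsf Z_j\sin\chi_j\langle{\downarrow}|\big).
$$

On the prepared sensor state, it acts on the memory as $2^{-1/2}e^{-i\vartheta_j\mathsf Z_j/2}$. Here $\vartheta_j=2\chi_j-\pi/2$, so that $e^{i\vartheta_j}=\operatorname{sech}\beta h_j+i\tanh\beta h_j$.

Jumps of the sources leave the memory unchanged. Tracing out the other sensors averages over their values $z_i$, which are independent and uniform. We denote this average by a bar. Then

$$
\mathcal K\rho=\frac12\sum_{j\ \rm sensor}\Big(\,\overline{e^{-i\vartheta_j\mathsf Z_j/2}\rho\,e^{i\vartheta_j\mathsf Z_j/2}}-\rho\Big).
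$$

This is a sum of single-qubit generators. A *stage* runs it for a time $T$ and then measures every $\mathsf Y_j$. Given the patterns and the sources, the outcomes are independent, with means

$$
\operatorname{Im}\exp\Big\{\frac T2\big(\,\overline{\operatorname{sech}\beta h_j}-1+i\,\overline{\tanh\beta h_j}\,\big)\Big\}. \tag{S12}
$$

The outcomes become the source configuration of the next stage, with the two halves exchanged. The first stage uses the cue.

### C. Pairwise network: proof of Theorem 1(c)

*Rate $\beta-1$.* Store a classical configuration $\zeta$, initially the cue. Each step prepares the network in $|\zeta\rangle$, and $u_j$ flips the stored bit $\zeta_j$. Under $\mathcal K$, this bit flips at rate $\langle\zeta|P_j|\zeta\rangle$. That is $\cos^2\chi_j$ for $\zeta_j=1$ and $\sin^2\chi_j$ for $\zeta_j=-1$, exactly twice the rates of Eq. (2).

The vector of overlaps has drift $N^{-1}\sum_i\vec\xi_i\tanh(\beta\vec\xi_i\cdot\vec m)-\vec m+O(1/N)$. Its martingale part has variance $O(t/N)$. By the law of large numbers and Grönwall's inequality, the limit $N\to\infty$ obeys $\dot m=\tanh\beta m-m$, with the other overlaps zero. The overlap exceeds $m_0$ at time $(\beta-1)^{-1}\ln(1/\epsilon)+O(1)$. The same argument at half the rate gives $t_{\rm c}$.

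*Rate $\beta/(4e)$.* Use stages of length $T=4e/\beta$. Let $a$ be the contribution of the sources to $m$, initially $\epsilon/2$. As $N\to\infty$, (S12) and the law of large numbers show that the other overlaps stay zero and that a stage maps

$$
a\mapsto\frac12\operatorname{Im}\exp\Big\{\frac T2(\operatorname{sech}\beta a-1+i\tanh\beta a)\Big\}=e\,a\,[1+O(a)] .
$$

After $\ln(1/\epsilon)+O(1)$ stages, $a$ exceeds a small constant independent of $\epsilon$. Fill the other half with random bits and finish with the first protocol in time $O(1)$. ∎

### D. Dense networks: proof of Theorem 2(b)

Constants may now also depend on $p$, $\gamma$ and $m_0$. Fix $\gamma'\in(\gamma,1/2)$ and put $\varrho=\max(\epsilon^{1/2},\epsilon^{\gamma'/\gamma-1})$. Then $N^{-\gamma'}\le\varrho\epsilon$.

By Hoeffding's inequality, the following quantities deviate from their conditional means by at most $N^{-\gamma'}$, each with failure probability at most $2e^{-N^{1-2\gamma'}/2}$:

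- the overlaps between patterns on each half;
- the overlaps of the cue with the patterns on each half;
- the overlaps of the output of each stage with the patterns.

There will be $O(\ln\ln N)$ stages, so with probability tending to one no such failure occurs.

*Dark-state operators.* Define target overlaps and stage lengths by

$$
a_n=\min\Big\{\frac\epsilon2\,2^{(3/2)^n-1},\ \sqrt\epsilon\Big\},\qquad T_n=\frac{4a_{n+1}}{\beta a_n^{k-1}} .
$$

The value $\sqrt\epsilon$ is first reached at $n_*=O(\ln\ln(1/\epsilon))$. Since $k\ge3$,

$$
T_n\le C\epsilon^{2-k}\,2^{-(3/2)^n/2}\qquad(n<n_*). \tag{S13}
$$

We claim that after $n\le n_*$ stages the source configuration $\zeta$ satisfies, for all $\mu$,

$$
\Big|\frac1N\sum_{i\ \rm source}\xi_i^\mu\zeta_i-a_n\delta_{\mu1}\Big|\le\Delta_na_n,\qquad \Delta_n=C_1^{\,n+1}\varrho , \tag{S14}
$$

for a sufficiently large constant $C_1$. Note that $\Delta_{n_*}\to0$, because $C_1^{n_*}$ is polylogarithmic in $1/\epsilon$.

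The claim holds for the cue. Suppose that it holds at $n<n_*$. The sensors add to each overlap a random term whose $L^{2k}$ norm is $O(N^{-1/2})=O(\varrho a_n)$. Thus $h_j=a_n^{k-1}[\xi_j+O(\Delta_n)]$, with the error measured in $L^2$. Since $a_n\le\varrho$,

$$
\overline{\operatorname{sech}\beta h_j}-1+i\,\overline{\tanh\beta h_j}=i\beta a_n^{k-1}[\xi_j+O(\Delta_n)] . \tag{S15}
$$

By (S12), outcome $j$ has mean $2a_{n+1}[\xi_j+O(\Delta_n)]$. Summing over the sensors and using the Hoeffding bounds gives (S14) at $n+1$.

Finish with one stage of length $\pi/(\beta\epsilon^{(k-1)/2})=O(\epsilon^{2-k})$. By (S12) and (S15), its outcomes have means $\xi_j+O(\Delta_{n_*})$. This recovers one half of the pattern up to a vanishing fraction of errors. Repeating the procedure from the other half of the cue recovers the rest. By (S13), the total time is $O(\epsilon^{2-k})$.

*Glauber operators.* Now prepare the sensors in uniformly random classical states. Let the unitary attached to $G_j^\pm$ add $\pm1$ to a counter for sensor $j$, large enough that overflow is negligible. Under $\mathcal K$ the counters are independent. Each moves at rate $1/4$, with mean increment $b=\overline{\tanh\beta h_j}$. A stage outputs their signs, with ties broken at random.

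Given $2l+1$ or $2l+2$ increments, the sign has mean

$$
(2l+1)\binom{2l}l4^{-l}\int_0^b(1-y^2)^l\,dy .
$$

Averaging over the Poisson number of increments gives $\Upsilon(T)\,b\,[1+O((1+T)b^2)]$. Here $\Upsilon$ is continuous, and $\Upsilon(T)=\Theta(\sqrt T)$ for $T\ge1$.

Choose stage lengths $T_n'$ with $\Upsilon(T_n')\,\beta a_n^{k-1}=2a_{n+1}$. Then $T_n'=O(T_n^2)$ and $T_n'b^2=O(\epsilon)$. The outputs again have means $2a_{n+1}[\xi_j+O(\Delta_n)]$, so (S14) follows as before.

In a final stage of length $T$, Chebyshev's inequality bounds the error probability of each sign by $4/(Tb^2)$. Taking $T=C\epsilon^{1-k}$ makes this smaller than $(1-m_0)/4$. After both halves have been treated, $m\ge m_0$ with probability tending to one. By (S13) and $k-1\le2k-4$, the total time is $O(\epsilon^{4-2k})$. ∎
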